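# The Optimal Communication Barrier of Accelerated Parallel Tempering

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated Parallel Tempering (APT) moves two neighbouring states through $K$ steps of a learned transport before it tries to swap them. Zhang et al. (2026) proved that its round trip rate tends to $(2+2\Lambda_K)^{-1}$ as the number $N$ of chains grows. Their hypotheses exclude diffusion accelerators, and the dependence of the barrier $\Lambda_K$ on $K$ was left open. We prove the limit under a weaker hypothesis that covers Euler–Maruyama accelerators. For these we compute $\Lambda_K$, show that it is non-increasing in $K$, and give a convergence rate uniform in $K$. We then find the best guarantee that any black-box accelerator can offer. For a perfect $L$-Lipschitz transport on $\mathbb R^d$ and $1\ll K\ll d$ adaptive queries per path, the minimax round trip rate is asymptotically

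$$\Big(2+2N\,\frac{\operatorname{erf}(H/2N)}{\operatorname{erfc}(H/2N)}\Big)^{-1},\qquad H=L\sqrt{2d/K},$$

whenever $H/N$ is bounded. The optimal barrier is therefore $(1+o(1))L\sqrt{2d/(\pi K)}$, and Euler–Maruyama accelerators attain it.

## 1 Introduction

Parallel Tempering (PT) samples an unnormalised density by running one Markov chain at each level of an annealing path and exchanging states between neighbouring levels. Its efficiency is measured by the rate at which states travel from the reference distribution to the target and back. For non-reversible PT with many chains, Syed et al. (2022) expressed this rate through a single number, the *global communication barrier*.

Building on Ballard and Jarzynski (2009), Zhang et al. (2026) introduced APT, which inserts $K$ transport steps into each exchange. Their Theorem 2 extends the barrier formula to APT, with a barrier $\Lambda_K$ that they expect to decrease with $K$. Three questions remain. Does the formula hold for diffusion accelerators, which violate its hypotheses? How fast does $\Lambda_K$ decrease? Could another accelerator make better use of the same $K$ network evaluations?

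We answer these in turn. Theorem 1 is a non-asymptotic barrier theorem that contains theirs. Theorem 2 applies it to diffusion accelerators and determines the dependence on $K$. Theorem 3, our main result, gives the minimax round trip rate at finite $N$, including its leading constant. It shows that a barrier of order $\sqrt{d/K}$ is unavoidable in the worst case even when the transport is perfect. Variance lower bounds cannot give this, because a weight can have a huge variance and still cause very few rejections.

The closest earlier results concern particular accelerators. Kanwar and Vega (2026, Eq. 23) give the barrier of a deterministic flow whose divergence is computed exactly, which is our $\Lambda_\infty$. Yu et al. (2026) prove a barrier limit for guided diffusion control with one Euler step per level, and find a Gaussian quadratic form in the log-weight like the one in (4) below. Chen et al. (2026) also expand Euler path weights. These results do not give lower bounds over all accelerators. Our finite-$N$ upper bound uses a Gaussian version of the stepwise flow perturbation of Peng and Gao (2024, 2026). Our lower bound uses random projectors, as in Swartworth and Woodruff (2023, Appendix A), together with the conditioning idea of Montanari (2008) and an approximate form of the Lehmann–Scheffé completeness argument. The error function formula for Gaussian log-weights is classical; see Ceperley and Dewing (1999).

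## 2 Accelerated Parallel Tempering

Let $\pi^\beta=e^{\ell_\beta}/Z_\beta$, $\beta\in[0,1]$, be an annealing path. For $s<t$, an *accelerator* is a pair of mutually absolutely continuous laws $\mathbb P^{s,t},\mathbb Q^{s,t}$ on a space of paths, which may carry auxiliary variables. The starting point has law $\pi^s$ under $\mathbb P^{s,t}$, and the endpoint has law $\pi^t$ under $\mathbb Q^{s,t}$. The *weight* is

$$w^{s,t}=\frac{Z_t}{Z_s}\,\rho,\qquad \rho=\frac{d\mathbb Q^{s,t}}{d\mathbb P^{s,t}}. \tag{1}$$

A swap draws a forward path $X$ from the state at level $s$ and, independently, a backward path $X'$ from the state at level $t$. With probability $\min\{1,w(X)/w(X')\}$, it places the end of $X$ at level $t$ and the start of $X'$ at level $s$. This is a Metropolis step for $\mathbb P\otimes\mathbb Q$ that proposes to transpose the two paths, so it preserves $\pi^s\otimes\pi^t$.

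**Rejection rates.** For an integrable variable $Y$ with distribution function $F$ and an independent copy $Y'$, put

$$G(Y)=\tfrac12\mathbb E|Y-Y'|=\int F(y)(1-F(y))\,dy .$$

Jensen's inequality gives $\mathbb E|Y-\mathbb EY|\le 2G(Y)$. The stationary rejection rate of the swap is

$$r=\mathbb E_{\mathbb P\otimes\mathbb Q}\Big(1-\frac{w(X)}{w(X')}\Big)_+=\mathbb E_{\mathbb P\otimes\mathbb P}\big(\rho(X')-\rho(X)\big)_+=G(\rho(X)). \tag{2}$$

**Round trips.** A schedule $0=\beta_0<\dots<\beta_N=1$ has steps $\Delta_n=\beta_n-\beta_{n-1}$, mesh $\bar\Delta=\max_n\Delta_n$ and rejection rates $r_n$. We study

$$\tau=(2+2\mathcal E)^{-1},\qquad \mathcal E=\sum_{n=1}^N\frac{r_n}{1-r_n}.$$

This is the quantity in Theorem 2 of Zhang et al. It equals the round trip rate under efficient local exploration, that is, when the weights in successive swaps are independent draws from their stationary laws (their Proposition 2).

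## 3 Analysis of the Barrier

**Scaling with the number of chains.** Write $\mathcal W$ for the 1-Wasserstein distance. Let $\mu_n$ and $\mu_n'$ be the laws of $\Delta_n^{-1}\log w^{\beta_{n-1},\beta_n}$ along the forward and backward paths. The barrier formula depends only on the first-order behaviour of these laws; the proof is in Appendix A.

**Theorem 1.** *Let $(\nu_\beta)$ be a measurable family of laws on $\mathbb R$. Let $Y_\beta,Y'_\beta$ be independent with law $\nu_\beta$, and suppose $\int_0^1\mathbb E|Y_\beta|\,d\beta<\infty$. Put $D_\beta=(Y'_\beta-Y_\beta)_+$ and*

$$\Lambda=\int_0^1G(Y_\beta)\,d\beta,\qquad \mathrm{err}=\sum_{n=1}^N\int_{\beta_{n-1}}^{\beta_n}\big[\mathcal W(\mu_n,\nu_\beta)+\mathcal W(\mu'_n,\nu_\beta)\big]d\beta .$$

*Then, for every schedule,*

$$\Lambda-\mathrm{err}-\int_0^1\mathbb E\min\{D_\beta,\bar\Delta D_\beta^2/2\}\,d\beta\ \le\ \sum_{n=1}^N r_n\ \le\ \Lambda+\mathrm{err}.$$

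*If $\bar\Delta\to0$ and $\mathrm{err}\to0$, then $\sum_nr_n\to\Lambda$ and $\tau\to(2+2\Lambda)^{-1}$. Under Assumptions 2–4 of Zhang et al., one can choose $\nu_\beta$ so that $\Lambda$ is their barrier and $\mathrm{err}\to0$ whenever $\bar\Delta\to0$.*

**Diffusion accelerators.** From now on the state space is $\mathbb R^d$. A *problem* is a path $\ell_\beta$ together with a learned velocity field $b_\beta$, subject to the following assumption.

**Assumption 1.** On $[0,1]\times\mathbb R^d$, $\ell$ is $C^3$ and $b$ is $C^2$, and all these derivatives grow at most polynomially. Uniformly in $\beta$, $\nabla\ell_\beta$ grows at most linearly, $\nabla b_\beta$ is bounded, and $e^{\ell_\beta(x)}$ decays faster than every power of $|x|$.

Let $T_{s,t}$ be the flow of $\dot x=b_\beta(x)$ from time $s$ to time $t$. We call the transport *perfect* if $T_{s,t}$ maps $\pi^s$ to $\pi^t$ for all $s,t$.

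Fix a positive $C^2$ noise level $\sigma_\beta$. For a swap on $[s,t]$, put $\Delta=t-s$, $\delta=\Delta/K$ and $u_k=s+k\delta$. The *Euler accelerator* has forward and backward kernels

$$\begin{aligned}P_k(x,\cdot)&=\mathcal N\big(x+\delta(b+\sigma^2\nabla\ell)_{u_{k-1}}(x),\,2\delta\sigma_{u_{k-1}}^2I\big),\\ Q_{k-1}(y,\cdot)&=\mathcal N\big(y-\delta(b-\sigma^2\nabla\ell)_{u_k}(y),\,2\delta\sigma_{u_k}^2I\big).\end{aligned}\tag{3}$$

This is the controlled diffusion of Vargas et al. (2024), run in annealing time. Taking $\sigma_\beta^2=\gamma_{1-\beta}$ and $b_\beta=\gamma_{1-\beta}(x+\nabla\ell_\beta)$ gives the Euler–Maruyama form of the Diff-APT algorithm of Zhang et al., with rate function $\gamma$.

Their theorem does not cover (3). It requires $\mathbb P^{s,t}[f]$ to be continuous in $(s,t)$ for every bounded measurable $f$. Here the constant paths have probability one for $t=s$ and probability zero for $t>s$.

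**Scaling with the number of steps.** Define

$$R_\beta=\partial_\beta\ell_\beta+b_\beta\cdot\nabla\ell_\beta+\operatorname{div}b_\beta,\qquad A_\beta=\tfrac12(\nabla b_\beta+\nabla b_\beta^\top)+\frac{\sigma'_\beta}{\sigma_\beta}I .$$

For independent $X,X'\sim\pi^\beta$ and $\xi_1,\xi_2,\ldots\sim\mathcal N(0,I)$, put

$$Y_{\beta,K}=R_\beta(X)+\frac1K\sum_{k=1}^K\big(\xi_k^\top A_\beta(X)\xi_k-\operatorname{tr}A_\beta(X)\big). \tag{4}$$

The first term is the residual of the continuity equation. The second is the error of a Gaussian trace estimator with $K$ probes (cf. Hutchinson, 1989). Set $L_A=\sup_{\beta,x}\|A_\beta(x)\|_{\rm op}$ and

$$\Lambda_K=\int_0^1G(Y_{\beta,K})\,d\beta,\qquad \Lambda_\infty=\int_0^1G(R_\beta(X))\,d\beta,$$

$$c_A=\frac1{\sqrt\pi}\int_0^1\mathbb E\sqrt{\|A_\beta(X)\|_F^2+\|A_\beta(X')\|_F^2}\;d\beta .$$

The next result is proved in Appendix B.

**Theorem 2.** *Under Assumption 1, there is a constant $C$, independent of $K$ and of the schedule, such that the Euler accelerator satisfies*

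$$\Big|\sum_nr_n-\Lambda_K\Big|+\big|\tau-(2+2\Lambda_K)^{-1}\big|\le C\bar\Delta^{1/2}.$$

*The sequence $(\Lambda_K)_{K\ge1}$ is non-increasing, and*

$$\max\Big\{\Lambda_\infty,\ \frac{c_A}{\sqrt K}-\frac{3L_A}K\Big\}\le\Lambda_K\le\Lambda_\infty+\frac{c_A}{\sqrt K}+\frac{3L_A}K .$$

*For a perfect transport $\Lambda_\infty=0$, so $|\Lambda_K-c_A/\sqrt K|\le3L_A/K$.*

## 4 Limits of the Design Space

Theorem 2 leaves a barrier of order $K^{-1/2}$ even when training has succeeded completely. We now ask whether a different accelerator could avoid it.

### 4.1 Black-Box Accelerators

We allow two kinds of query to a problem.

- A *point query* at $(\beta,x)$ returns the flow line $y_u=T_{\beta,u}(x)$, $u\in[0,1]$, together with $\ell_u(y_u)$, $\nabla\ell_u(y_u)$ and $b_u(y_u)$.
- A *product query* returns $Jv$ or $J^\top v$, for a chosen vector $v$ and a chosen matrix $J$ of the form $\nabla^2\ell_\beta(x)$, $\nabla b_\beta(x)$ or $\nabla T_{\beta,u}(x)$.

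A *$K$-query accelerator* consists, for each $s<t$, of a forward and a backward measurable randomised procedure. Each receives its input state and the point query at that state. It then makes at most $K$ further queries, chosen adaptively, and outputs a path and a number. It has no other access to the problem, and its computation is unrestricted. We require exactness: for every problem, the two path laws form an accelerator and the number is the weight (1).

The Euler accelerator is an example, and it reads only the values at the queried points themselves.

The normalisation in (1) is that of Zhang et al., and it matters for multimodal targets. Suppose a rule multiplied the weights of two problems by different constants. On the disjoint union of the two problems, it would use the wrong Metropolis ratio whenever the two states lay in different components.

### 4.2 The Minimax Round Trip Rate

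Let $\mathcal C(d,L)$ be the class of problems on $\mathbb R^d$ with perfect transport and $\|\nabla b\|_{\rm op}\le L$. Define

$$\mathcal E^*_N=\inf\ \sup_{\mathcal C(d,L)}\mathcal E ,$$

where the infimum is over $K$-query accelerators and schedules with $N$ swaps. Thus $(2+2\mathcal E_N^*)^{-1}$ is the best round trip rate that can be guaranteed on the class. Put

$$H_K=L\sqrt{2d/K},\qquad \psi(h)=\frac{\operatorname{erf}(h/2)}{\operatorname{erfc}(h/2)} .$$

Since erfc is log-concave, $\psi$ is convex. Also $\psi(0)=0$ and $\psi'(0)=1/\sqrt\pi$, so $\psi(h)\ge h/\sqrt\pi$.

**Theorem 3.** *For all $\eta\in(0,1)$ and $h_0>0$ there is $c>0$ with the following property. Let $L>0$, $K\ge1$ and $K+1\le cd$. If $N\ge H_K/h_0$, then*

$$(1-\eta)\,N\psi(H_{K+1}/N)\ \le\ \mathcal E^*_N\ \le\ (1+\eta)\,N\psi(H_K/N). \tag{5}$$

*Moreover, for every $N\ge1$,*

$$\mathcal E_N^*\ \ge\ \max\Big\{(1-\eta)\frac{H_{K+1}}{\sqrt\pi},\ \ N\Big(\tfrac14e^{H_{K+1}/N}-1\Big)\Big\}. \tag{6}$$

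*The lower bounds already hold for Gaussian paths with a standard Gaussian reference.*

The upper bound is proved in Appendix C and the lower bounds in Appendix D. When $K\to\infty$ and $K/d\to0$, we can let $\eta\to0$, and the ratio of the two sides of (5) tends to one. This gives the formula in the abstract.

**Optimality of the Euler accelerator.** With constant $\sigma$, Theorem 2 gives, on every problem in $\mathcal C(d,L)$,

$$\Lambda_K\le L\sqrt{\frac{2d}{\pi K}}+\frac{3L}{K}.$$

By (6), no $K$-query accelerator, with any schedule or any number of chains, can guarantee

$$\mathcal E<(1-\eta)\,L\sqrt{\frac{2d}{\pi(K+1)}} .$$

In high dimension, higher-order integrators and adaptive probing can therefore improve the worst case by at most a factor $\sqrt{1+1/K}+o(1)$.

**Too few chains.** The second term in (6) shows that the worst-case round trip rate is exponentially small in $H_{K+1}/N$ when $N\ll H_{K+1}$, whichever accelerator is used.

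## 5 Conclusion

The barrier formula for APT needs only first-order control of the log-weights. For Euler accelerators, the barrier comes from a training residual and a trace-estimation error of order $K^{-1/2}$. For $1\ll K\ll d$, no black-box accelerator improves on the latter in the worst case, even by a constant factor.

Some limitations remain. As in Zhang et al., reading $\tau$ as a round trip rate uses efficient local exploration. For fixed $K$, our bounds differ by the replacement of $K$ with $K+1$. The finite-$N$ upper bound uses exact flow maps. Finally, the lower bound does not apply to methods with further access to the problem, such as architectures with a tractable Jacobian determinant.

## Appendix A: Proof of Theorem 1

The function $\phi_\Delta(y)=(1-e^{-\Delta y})_+/\Delta$ is 1-Lipschitz, and

$$0\le y_+-\phi_\Delta(y)\le\min\{y_+,\Delta y_+^2/2\}.$$

By (2), $r_n/\Delta_n=\iint\phi_{\Delta_n}(y'-y)\,\mu_n(dy)\mu_n'(dy')$. Hence, for $\beta\in[\beta_{n-1},\beta_n]$,

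$$\big|r_n/\Delta_n-\mathbb E\phi_{\Delta_n}(Y'_\beta-Y_\beta)\big|\le\mathcal W(\mu_n,\nu_\beta)+\mathcal W(\mu'_n,\nu_\beta).$$

Since $\mathbb ED_\beta=G(Y_\beta)$, integrating in $\beta$ and summing over $n$ gives the two bounds.

If $\bar\Delta\to0$ and $\mathrm{err}\to0$, dominated convergence gives $\sum r_n\to\Lambda$. Also $r_n\le\mathrm{err}+\int_{\beta_{n-1}}^{\beta_n}G(Y_\beta)d\beta$, so $\max_nr_n\to0$. Therefore $\mathcal E\to\Lambda$.

For the last claim, Assumptions 2–4 of Zhang et al. supply the following facts, as in their proof.

- $\mathbb P^{\beta,\beta}=\mathbb Q^{\beta,\beta}$ and $\log w^{\beta,\beta}=0$.
- $\log w^{s,t}$ is $C^2$ in $(s,t)$, with first and second derivatives bounded by functions $\bar W_1,\bar W_2$ of the path.
- $\mathbb P^{s,t}[f]$ and $\mathbb Q^{s,t}[f]$ are continuous in $(s,t)$ when $f$ is bounded, or equals $\bar W_1^2$ or $\bar W_2$.

Let $\dot w^\beta=\partial_t\log w^{\beta,t}|_{t=\beta}$, and let $\nu_\beta$ be its law under $\mathbb P^{\beta,\beta}$. Then $\Lambda$ is their barrier. For $s\le\beta\le t$, Taylor's theorem gives $|\Delta^{-1}\log w^{s,t}-\dot w^\beta|\le C\Delta\bar W_2$.

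As $[s,t]$ shrinks to $\beta$, the laws of $\dot w^\beta$ under $\mathbb P^{s,t}$ and $\mathbb Q^{s,t}$ converge weakly to $\nu_\beta$. Their second moments are uniformly bounded, so they also converge in $\mathcal W$. The integrand defining $\mathrm{err}$ is thus bounded and tends to zero for each $\beta$. Hence $\mathrm{err}\to0$. ∎

## Appendix B: Proof of Theorem 2

We use Theorem 1.1 of Goldstein (2010): if $X_i$ are independent and centred, with total variance $v>0$, then $\mathcal W(\sum X_i,\mathcal N(0,v))\le v^{-1}\sum\mathbb E|X_i|^3$. For a standard normal $g$, Cauchy–Schwarz gives $\mathbb E|g^2-1|^3\le\sqrt{2\cdot60}<11$. So, for independent standard normals $g_i$,

$$\mathcal W\Big(\sum_ic_i(g_i^2-1),\ \mathcal N\big(0,2\textstyle\sum_ic_i^2\big)\Big)\le6\max_i|c_i|. \tag{7}$$

**One step.** Let $y=x+\delta(b+\sigma^2\nabla\ell)+\sqrt{2\delta}\,\sigma\xi$, where unmarked functions are evaluated at $(u,x)$. Here $O(\delta^a)$ denotes a term bounded by $C\delta^a(1+|x|+|\xi|)^p$, with $C$ and $p$ depending only on $\ell,b,\sigma$. The backward kernel returns from $y$ to $x$ with noise $-\zeta$, where

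$$\zeta=\frac{y-\delta(b-\sigma^2\nabla\ell)_{u+\delta}(y)-x}{\sqrt{2\delta}\,\sigma_{u+\delta}}.$$

Taylor expansion gives

$$\zeta=\xi+\sqrt{2\delta}\,\sigma\nabla\ell-\delta\Big(\nabla b-\sigma^2\nabla^2\ell+\frac{\sigma'}\sigma I\Big)\xi+O(\delta^{3/2}).$$

The contribution of this step to $\log w$ is the sum of three terms:

$$\begin{aligned}
\ell_{u+\delta}(y)-\ell_u(x)&=\sqrt{2\delta}\,\sigma\,\xi\cdot\nabla\ell+\delta\big(\partial_u\ell+b\cdot\nabla\ell+\sigma^2|\nabla\ell|^2+\sigma^2\xi^\top\nabla^2\ell\,\xi\big)+O(\delta^{3/2}),\\
\tfrac12(|\xi|^2-|\zeta|^2)&=-\sqrt{2\delta}\,\sigma\,\xi\cdot\nabla\ell+\delta\big(\xi^\top A\xi-\sigma^2|\nabla\ell|^2-\sigma^2\xi^\top\nabla^2\ell\,\xi\big)+O(\delta^{3/2}),\\
d\,\log(\sigma_u/\sigma_{u+\delta})&=-\delta\, d\,\sigma'/\sigma+O(\delta^2).
\end{aligned}$$

Since $\operatorname{tr}A=\operatorname{div}b+d\,\sigma'/\sigma$, the sum is $\delta f_u(x,\xi)+O(\delta^{3/2})$, where

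$$f_u(x,\xi)=R_u(x)+\xi^\top A_u(x)\xi-\operatorname{tr}A_u(x).$$

**Summing the steps.** The drift grows at most linearly, and the accumulated noise is a Gaussian martingale of variance at most $C\Delta$. The discrete Grönwall and Doob inequalities give $\mathbb E\max_k|x_k-x_0|^p\le C_p\Delta^{p/2}$ for all $p\ge2$, uniformly in $K$.

The derivatives of $f$ in $(u,x)$ grow polynomially. Replacing $f_{u_{k-1}}(x_{k-1},\xi_k)$ by $f_s(x_0,\xi_k)$ therefore costs at most $C\Delta^{1/2}$ in $L^1$. Since $K\delta^{3/2}\le\Delta^{3/2}$,

$$\mathbb E_{\mathbb P}\Big|\Delta^{-1}\log w-\frac1K\sum_kf_s(x_0,\xi_k)\Big|\le C\Delta^{1/2}.$$

Let $\nu_\beta$ be the law of $Y_{\beta,K}$. We have shown that $\mathcal W(\mu_n,\nu_{\beta_{n-1}})\le C\Delta_n^{1/2}$.

The backward path is a forward path for $(\ell_{1-\beta},-b_{1-\beta},\sigma_{1-\beta})$. This reversal changes the signs of $\log w$, $R$ and $A$. Hence also $\mathcal W(\mu_n',\nu_{\beta_n})\le C\Delta_n^{1/2}$.

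By Assumption 1, $\int(1+|x|)^p|\partial_\beta\pi^\beta(x)|dx$ is bounded in $\beta$ for each $p$. Test against 1-Lipschitz functions vanishing at zero, and use the polynomial bounds on $f$ and $\partial_\beta f$. This gives $\mathcal W(\nu_s,\nu_t)\le C|t-s|$, uniformly in $K$. Thus $\mathrm{err}\le C\bar\Delta^{1/2}$.

The second moments of $\nu_\beta$ are uniformly bounded, so Theorem 1 gives $|\sum r_n-\Lambda_K|\le C\bar\Delta^{1/2}$. The same estimates give $r_n\le C\Delta_n$, so $\mathcal E-\sum r_n\le C\bar\Delta$ for small $\bar\Delta$. This proves the bound on $\tau$ for small $\bar\Delta$. Enlarging $C$ covers the remaining schedules.

**Dependence on $K$.** Condition on $X$ and $X'$. Then

$$Y_{\beta,K}-Y'_{\beta,K}=a+\Xi_K,$$

where $a=R_\beta(X)-R_\beta(X')$ and $\Xi_K$ is an average of $K$ independent, identically distributed, centred variables.

An average of $K+1$ terms is the mean of its leave-one-out averages. By convexity, $\mathbb E|a+\Xi_K|$ is non-increasing in $K$ and is at least $|a|$.

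By (7), $\Xi_K$ is within $6L_A/K$ in $\mathcal W$ of $\sqrt v\,g$, where $v=2(\|A_\beta(X)\|_F^2+\|A_\beta(X')\|_F^2)/K$. Also

$$\sqrt{2v/\pi}\le\mathbb E|a+\sqrt v\,g|\le|a|+\sqrt{2v/\pi}.$$

Halving and integrating gives the stated bounds on $\Lambda_K$.

Finally, a perfect transport satisfies

$$\ell_t(T_{s,t}x)-\ell_s(x)+\log\det\nabla T_{s,t}(x)=\log(Z_t/Z_s). \tag{8}$$

Differentiating at $t=s$ shows that $R_s$ is constant in $x$, so $\Lambda_\infty=0$. ∎

## Appendix C: Proof of Theorem 3, Upper Bound

**The accelerator.** A path is a tuple $(x,\xi_1,\dots,\xi_K)$, with start $x$ and end $T_{s,t}x$. Put

$$J_k=\nabla T_{u_{k-1},u_k}(T_{s,u_{k-1}}x),\qquad \zeta_k=J_k^{-\top}\xi_k .$$

The forward procedure draws the $\xi_k$ as independent standard Gaussians. The backward procedure recovers $x$ from the endpoint and draws the $\zeta_k$ as independent standard Gaussians.

The map $(x,\xi)\mapsto(T_{s,t}x,\zeta)$ has a block triangular Jacobian of determinant one. Hence, for every problem,

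$$\log w=\ell_t(T_{s,t}x)-\ell_s(x)+\tfrac12\sum_k\big(|\xi_k|^2-|\zeta_k|^2\big).$$

The matrix $J_k^{-1}$ is a Jacobian of $T_{u_k,u_{k-1}}$. Each procedure therefore uses only its initial point query and $K$ product queries.

**Its rejection rate.** Use the uniform schedule and put $h=H_K/N\le h_0$. Constants below depend only on $h_0$. On $\mathcal C(d,L)$, equation (8) gives

$$\log\rho=\sum_k\Big[\tfrac12(|\xi_k|^2-|\zeta_k|^2)-\log\det J_k\Big].$$

By Grönwall's inequality, the singular values of $J_k$ lie in $[e^{-a},e^a]$, where $a=L/(NK)=h/\sqrt{2Kd}$.

Condition on the two input states and take singular value decompositions. The backward log-weight minus the forward log-weight then has the law of

$$D=\sum_{i=1}^{2Kd}\Big[\tfrac12(e^{2\alpha_i}-1)g_i^2-\alpha_i\Big],\qquad|\alpha_i|\le a .$$

Here the $\alpha_i$ are the log singular values along the backward path and the negatives of those along the forward path.

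Let $v=\sum\alpha_i^2\le h^2$. Then $D$ has mean $v(1+O(a))$ and variance $2v(1+O(a))$. By (7), $\mathcal W(D,\mathcal N(v,2v))\le Ca$.

The function $(1-e^{-y})_+$ is 1-Lipschitz. With $\Phi$ the standard normal distribution function, its mean under $\mathcal N(v,2v)$ is

$$\Phi(\sqrt{v/2})-\Phi(-\sqrt{v/2})=\operatorname{erf}(\sqrt v/2).$$

Hence $r_n\le\operatorname{erf}(h/2)+Ch/\sqrt d$. For large $d$ it follows that

$$\frac{r_n}{1-r_n}\le\psi(h)+\frac{Ch}{\sqrt d}\le(1+\eta)\psi(h),$$

using $\psi(h)\ge h/\sqrt\pi$. Summing over $n$ gives the upper bound in (5). ∎

## Appendix D: Proof of Theorem 3, Lower Bounds

We use Gaussian problems whose normalising constants depend on the rank of a hidden projector. One run of an accelerator sees this rank through nearly Gaussian noise. Exactness for every rank then forces the weight to be at least as dispersed as a certain lognormal variable.

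### D.1 A Gaussian Family

For an orthogonal projector $\Pi$, put $S=2\Pi-I$ and

$$\ell_\beta(x)=-\tfrac12x^\top e^{-2L\beta S}x-\tfrac d2\log2\pi,\qquad b_\beta(x)=LSx .$$

Then $T_{s,t}=e^{L(t-s)S}$, the problem lies in $\mathcal C(d,L)$, and $Z_\beta=e^{L\beta(2\operatorname{rank}\Pi-d)}$.

Every function of $S$ is a linear combination of $I$ and $\Pi$. Each query can therefore be answered from one product $v\mapsto\Pi v$. An input with law $\pi^s$ can be generated as $e^{LsS}\xi$, with $\xi$ standard Gaussian, and the single product $\Pi\xi$ also answers the point query at this input. So a forward run, including its input, uses at most $q=K+1$ products.

Put

$$m=\lfloor d/2\rfloor,\qquad\varepsilon=\sqrt{2q/d},\qquad j_*=\lceil1/\varepsilon\rceil,\qquad\theta_*=j_*\varepsilon\in[1,1+\varepsilon].$$

Fix a swap of length $\Delta$, and let $r(\Pi)$ be its rejection rate. Set

$$h=2L\Delta/\varepsilon=\Delta H_{K+1},\qquad U=w\,e^{-L\Delta(2m-d)},$$

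where $w$ is the output of a forward run. If $\Pi$ has rank $m+j$ and $\theta=j\varepsilon$, then $U=e^{h\theta}\rho$. By (1) and (2),

$$\mathbb E[U\mid\Pi]=e^{h\theta},\qquad G(U\mid\Pi)=e^{h\theta}r(\Pi). \tag{9}$$

### D.2 What the Queries Reveal

**Lemma 1.** *Let $\Pi$ be a uniformly random projector of rank $p$ in $\mathbb R^n$, and let $k<\min(p,n-p)$. A randomised procedure making $k$ adaptive products can be simulated from a transcript with the following properties.*

1. *The transcript determines $\Pi$ on an invariant subspace of dimension $2k$. Given the transcript, $\Pi$ is uniform of rank $p-k$ on the orthogonal complement.*
2. *The transcript contains independent variables $B_i\sim\mathrm{Beta}\big(\frac{p-i+1}2,\frac{n-p-i+1}2\big)$ for $i\le k$.*
3. *Suppose $k<\min(p+j,n-p-j)$. The law of the transcript under rank $p+j$ has density $e^{j\chi}/\mathbb Ee^{j\chi}$ relative to its law under rank $p$, where $\chi=\frac12\sum_{i\le k}\log\frac{B_i}{1-B_i}$.*

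*Proof.* Condition on the random seed and use induction. Before the $i$th product, $\Pi$ is known on a subspace $E$ and is uniform of rank $p-i+1$ on $E^\perp$. The query may be replaced by the unit vector $u$ along its component in $E^\perp$. If this component vanishes, or the procedure has stopped, choose a unit vector $u\in E^\perp$ by a fixed measurable rule.

By rotation invariance,

$$\Pi u=B_iu+\sqrt{B_i(1-B_i)}\,z_i .$$

Given the past, $B_i$ has the stated law, and $z_i$ is independent of $B_i$ and uniform on the unit sphere of $E^\perp\cap u^\perp$.

The plane spanned by $u$ and $z_i$ is invariant, and $\Pi$ has rank one on it. Rotations fixing $E$ and this plane preserve the conditional law of $\Pi$. So $\Pi$ is uniform on the remaining complement, which completes the induction.

The transcript consists of the seed and the pairs $(B_i,z_i)$. Only the conditional laws of the $B_i$ depend on the rank, and the ratio of their densities gives part 3. ∎

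Fix an integer $M\ge0$, and apply the lemma with $n=d$, $p=m$ and $(M+1)q$ products. Let $\chi$ be the sum in part 3 restricted to any $k$ of these indices. The Beta integral gives

$$\frac{\partial^2}{\partial j^2}\log\mathbb Ee^{j\chi}=\frac14\sum_i\Big[(\log\Gamma)''\Big(\frac{m-i+1+j}2\Big)+(\log\Gamma)''\Big(\frac{d-m-i+1-j}2\Big)\Big].$$

As $q/d\to0$, all arguments equal $(1+o(1))d/4$, uniformly for real $|j|\le2/\varepsilon$. Since $(\log\Gamma)''(x)\sim1/x$, the right side is $(1+o(1))2k/d$. Thus, uniformly for $|\theta|\le2$,

$$\log\mathbb E\exp\big(\theta(\chi-\mathbb E\chi)/\varepsilon\big)=(1+o(1))\,\frac kq\,\frac{\theta^2}2. \tag{10}$$

### D.3 A Single Swap

Write $\langle\cdot\rangle_0$ and $\langle\cdot\rangle_\pm$ for averages over uniform projectors of ranks $m$ and $m\pm j_*$. These three laws do not depend on the swap. Put $\omega=r/(1-r)$.

**Lemma 2.** *For all $\eta,h_1>0$ there is $c>0$ such that, if $q\le cd$, every $K$-query accelerator satisfies*

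$$\langle\omega\rangle_0\ge\psi(h)-\eta\big(h+\langle\omega\rangle_++\langle\omega\rangle_-\big)\qquad\text{for }h\le h_1, \tag{11}$$

$$\langle\omega\rangle_0\ge\tfrac14e^h-1\qquad\text{for all }h>0. \tag{12}$$

*Proof.* Constants $C$ depend only on $h_1$. We will choose an integer $M\ge1$, then a number $\gamma>0$, and finally $c$.

**Step 1: conditioning on earlier runs.** The functional $G$ is concave in the law, so a lower bound for the law of $U$ averaged over $\Pi$ would not suffice. To deal with this, draw $\Pi$ uniformly of rank $m$ and perform $M$ preliminary forward runs with independent seeds. Let $\mathcal D$ be their joint transcript, and let $U$ come from one further run.

Fix $y$. Let $F_\Pi=\Pr(U\le y\mid\Pi)$ and $F_{\mathcal D}=\mathbb E[F_\Pi\mid\mathcal D]=\Pr(U\le y\mid\mathcal D)$. Let $\hat F$ be the fraction of the $M$ preliminary values of $U$ that are at most $y$. Since $\hat F$ is determined by $\mathcal D$,

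$$\mathbb E[F_{\mathcal D}(1-F_{\mathcal D})]-\mathbb E[F_\Pi(1-F_\Pi)]=\mathbb E(F_\Pi-F_{\mathcal D})^2\le\mathbb E(F_\Pi-\hat F)^2=\frac{\mathbb E[F_\Pi(1-F_\Pi)]}M.$$

Integrating in $y$ and using (9) gives

$$\mathbb E\,G(U\mid\mathcal D)\le(1+1/M)\langle r\rangle_0. \tag{13}$$

**Step 2: changing the rank.** For $\theta=j\varepsilon$ with $j\in\mathbb Z$ and $|\theta|\le2$, let $\mathbb E^{\mathcal D}_\theta$ denote expectation given $\mathcal D$ when $\Pi$ is uniform of rank $m+j$.

Apply Lemma 1 on the subspace left unexplored by $\mathcal D$. The transcript of the last run has likelihood ratio

$$\mathcal L_\theta=e^{\theta V}/\varphi(\theta),\qquad\varphi(\theta)=\mathbb E_0^{\mathcal D}e^{\theta V},$$

where $V=(\chi-\mathbb E\chi)/\varepsilon$ is formed from the last $q$ products. The law of $V$ is continuous and depends only on $(d,q,M)$.

By (10), $\varphi(\theta)\to e^{\theta^2/2}$ uniformly on $[-2,2]$ as $q/d\to0$. Hence the distribution function $F$ of $V$ converges uniformly to $\Phi$. For small $c$ we also have $\varphi(\pm\theta_*)\le2$, and so

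$$\cosh V\le\cosh(\theta_*V)\le\mathcal L_{\theta_*}+\mathcal L_{-\theta_*}. \tag{14}$$

Since (9) holds for each individual $\Pi$,

$$\mathbb E_0^{\mathcal D}[(U-1)\mathcal L_\theta]=e^{h\theta}-1. \tag{15}$$

Equation (9) also gives $\mathbb E[|U-1|\mid\Pi]\le|e^{h\theta}-1|+2e^{h\theta}r(\Pi)$. Together with (14), this yields, for $h\le h_1$,

$$\mathbb E_0^{\mathcal D}\big[|U-1|\cosh V\big]\le C\big(h+\mathbb E^{\mathcal D}_{\theta_*}r+\mathbb E^{\mathcal D}_{-\theta_*}r\big). \tag{16}$$

**Step 3: approximating a test function.** The functions $e^{\theta v}/\cosh v$ with $|\theta|\le\frac12$ span a dense subspace of $C_0(\mathbb R)$. To see this, let a finite signed measure $\mu$ annihilate them. Then $z\mapsto\int e^{zv}(\cosh v)^{-1}\mu(dv)$ is analytic on $|\operatorname{Re}z|<1$ and vanishes on a real interval. It therefore vanishes on the imaginary axis, and $\mu=0$ by uniqueness of Fourier transforms.

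So there are finitely many $a_i\in\mathbb R$ and $\bar\theta_i\in[-\frac12,\frac12]$, depending only on $\gamma$, such that

$$\Big|2\Phi(v)-1-\sum_ia_ie^{\bar\theta_iv-\bar\theta_i^2/2}\Big|\le\gamma\cosh v\qquad\text{for all }v.$$

Round each $\bar\theta_i$ to a nearest point $\theta_i\in\varepsilon\mathbb Z$. The map $\theta\mapsto e^{\theta v}/\cosh v$ is continuous in the supremum norm for $|\theta|<1$. For small $c$ and all $v$, we therefore have both

$$\Big|2\Phi(v)-1-\sum_ia_ie^{\theta_iv-\theta_i^2/2}\Big|\le2\gamma\cosh v,\qquad\Big|2F(v)-1-\sum_ia_i\frac{e^{\theta_iv}}{\varphi(\theta_i)}\Big|\le2\gamma\cosh v. \tag{17}$$

**Step 4: comparison with a lognormal weight.** Let $(U',V')$ be an independent copy of $(U,V)$ given $\mathcal D$. Then

$$G(U\mid\mathcal D)\ge\tfrac12\mathbb E_0^{\mathcal D}\big[(U-U')\operatorname{sign}(V-V')\big]=\mathbb E_0^{\mathcal D}\big[(U-1)(2F(V)-1)\big].$$

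By (15), (16) and the second bound in (17), the right side is at least

$$\sum_ia_i(e^{h\theta_i}-1)-C\gamma\big(h+\mathbb E^{\mathcal D}_{\theta_*}r+\mathbb E^{\mathcal D}_{-\theta_*}r\big).$$

Now let $g$ be standard normal and put $U_*=e^{hg-h^2/2}$. Gaussian integration gives

$$\mathbb E[(U_*-1)e^{\theta g-\theta^2/2}]=e^{h\theta}-1,\qquad \mathbb E[|U_*-1|\cosh g]\le Ch,$$

$$\mathbb E[(U_*-1)(2\Phi(g)-1)]=2\Phi(h/\sqrt2)-1=\operatorname{erf}(h/2).$$

The first bound in (17) therefore gives $\sum_ia_i(e^{h\theta_i}-1)\ge\operatorname{erf}(h/2)-C\gamma h$. We conclude that

$$G(U\mid\mathcal D)\ge\operatorname{erf}(h/2)-C\gamma\big(h+\mathbb E^{\mathcal D}_{\theta_*}r+\mathbb E^{\mathcal D}_{-\theta_*}r\big). \tag{18}$$

**Step 5: averaging over the earlier runs.** Let $\mathcal K_\pm(\mathcal D)$ be the density of $\mathcal D$ under rank $m\pm j_*$ relative to rank $m$. Then

$$\langle r\rangle_\pm=\mathbb E\big[\mathcal K_\pm\,\mathbb E^{\mathcal D}_{\pm\theta_*}r\big].$$

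By Lemma 1 and (10) with $k=Mq$, we have $\mathbb E[1/\mathcal K_\pm]\to e^M$. For small $c$ these expectations are at most $2e^M$.

Put $\kappa=e^{-M}/(4M)$. By Markov's inequality, the event $\{\min(\mathcal K_+,\mathcal K_-)\ge\kappa\}$ has probability at least $1-1/M$. Integrate (18) over this event, use $G\ge0$ on its complement, and apply (13). This gives

$$(1+1/M)\langle r\rangle_0\ge(1-1/M)\operatorname{erf}(h/2)-C\gamma\kappa^{-1}\big(h+\langle r\rangle_++\langle r\rangle_-\big).$$

Since $\operatorname{erf}(h/2)\le h$ and $r\le\omega$,

$$\langle r\rangle_0\ge\operatorname{erf}(h/2)-\big(2/M+C\gamma/\kappa\big)\big(h+\langle\omega\rangle_++\langle\omega\rangle_-\big).$$

The convex function $r\mapsto r/(1-r)$ lies above its tangent at $\operatorname{erf}(h/2)$. That tangent has positive slope at most $\operatorname{erfc}(h_1/2)^{-2}$. Choosing $M$ large and then $\gamma$ small proves (11).

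**Step 6: long swaps.** Use Step 2 with no preliminary runs, and write $\mathbb E_0$ for expectation under rank $m$. By Cauchy–Schwarz and (9),

$$\mathbb E_0\sqrt U\le\big(\mathbb E_0[U\mathcal L_{-\theta_*}]\;\mathbb E_0[1/\mathcal L_{-\theta_*}]\big)^{1/2}=\big(e^{-h\theta_*}\varphi(\theta_*)\varphi(-\theta_*)\big)^{1/2}\le2e^{-h/2}.$$

For $\Pi$ of rank $m$, let $U,U'$ be independent given $\Pi$. By (9),

$$1-r(\Pi)=\mathbb E[\min(U,U')\mid\Pi]\le\big(\mathbb E[\sqrt U\mid\Pi]\big)^2.$$

Jensen's inequality now gives $\langle1+\omega\rangle_0\ge(\mathbb E_0\sqrt U)^{-2}\ge e^h/4$, which is (12). ∎

### D.4 Summing over the Schedule

Fix an accelerator and a schedule. Write $H=H_{K+1}$ and $h^{(n)}=H\Delta_n$, so that $\sum_nh^{(n)}=H$. Let $\bar{\mathcal E}$ be the supremum of $\mathcal E$ over the Gaussian family. We may assume it is finite. Each of the sums $\sum_n\langle\omega_n\rangle_0$ and $\sum_n\langle\omega_n\rangle_\pm$ is at most $\bar{\mathcal E}$.

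Summing (12) and using convexity of the exponential gives $\bar{\mathcal E}\ge N(\frac14e^{H/N}-1)$. This is the second bound in (6).

For the other bounds, let $\lambda$ be the tangent line to $\psi$ at a point $\bar h\in[0,h_0]$. For $h\ge0$, convexity gives $\lambda(h)\le\psi(h)$ and $\lambda(h)\le\psi'(h_0)h$. Choose $h_1$, depending only on $h_0$, such that $\frac14e^h-1\ge\psi'(h_0)h$ for all $h\ge h_1$.

Apply Lemma 2 with $\eta'=\eta/4$, using (11) when $h^{(n)}\le h_1$ and (12) otherwise. For every $n$,

$$\langle\omega_n\rangle_0\ge\lambda(h^{(n)})-\eta'\big(h^{(n)}+\langle\omega_n\rangle_++\langle\omega_n\rangle_-\big).$$

Since $\lambda$ is affine, summing over $n$ gives

$$(1+2\eta')\,\bar{\mathcal E}\ge N\lambda(H/N)-\eta'H .$$

If $\bar h=0$, then $N\lambda(H/N)=H/\sqrt\pi$. If $N\ge H_K/h_0$, we may instead take $\bar h=H/N$, and then $N\lambda(H/N)=N\psi(H/N)\ge H/\sqrt\pi$. In both cases

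$$\bar{\mathcal E}\ge\frac{1-\sqrt\pi\,\eta'}{1+2\eta'}\,N\lambda(H/N)\ge(1-\eta)\,N\lambda(H/N).$$

The two choices of $\bar h$ give the first bound in (6) and the lower bound in (5). ∎
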